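# ADAPTIVE NEAREST NEIGHBOUR DISCRIMINATION WITH DEPENDENT TRAINING SAMPLES: SHARP CONDITIONS FOR OPTIMALITY

Claude

*Autonomous unpublished manuscript*

Chen and Wang (1994) showed that nearest neighbour discrimination, with the order $k$ chosen by leave-one-out cross-validation, attains the Bayes risk. They assumed an independent sample, a smooth distribution and $k\le(\log n)^{\sigma_0}$ with $\sigma_0<1$. We prove that the same procedure is strongly consistent for every stationary sample without repeated points that is absolutely regular or whose strong mixing coefficients satisfy $\sum\alpha(j)/j<\infty$. No smoothness is needed, and $k$ may range up to any $C_n\to\infty$ with $C_n=o(n)$. Counterexamples show that the series condition and the range are both best possible. We end with an open problem.

*AMS Subject Classifications:* Primary 62H30; Secondary 62G20, 60G10.

*Key words and phrases:* Bayes risk, cross-validation, nearest neighbour discrimination, strong mixing.

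## 1. Introduction, Procedure and Results

Let $(X,\theta)$ take values in $R^d\times\{1,\dots,M\}$. Write $\mu$ for the law of $X$ and $P_j(x)=P(\theta=j\mid X=x)$. A Bayes rule $\theta^*(x)$ selects a class with the largest $P_j(x)$, and its error probability is
$$R^*=1-E\max_jP_j(X).$$
The training sample consists of the terms $t=1,\dots,n$ of a strictly stationary sequence $(X_t,\theta_t)$, $-\infty<t<\infty$. Each term has the law of $(X,\theta)$, and the pair $(X,\theta)$ to be classified is independent of the sequence.

The strong mixing coefficient is
$$\alpha(j)=\sup|P(A\cap B)-P(A)P(B)|,$$
where $A$ depends on the terms with $t\le0$ and $B$ on those with $t\ge j$. The coefficient of absolute regularity $\beta(j)$ is the total variation distance between the joint law of these two groups of terms and the product of their laws.

Fix a norm on $R^d$. The $k$-NN rule $\theta_n^{(k)}(x)$ chooses the most frequent class among the $k$ sample points closest to $x$. Equal distances are ordered by uniform variables $U_t\in[0,1]$. Equal votes are settled by a random ordering of the classes attached to the point being classified, written $\pi_t$ for $X_t$. These auxiliary variables are independent of one another and of the data. Put
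$$R_n^{(k)}=P\big(\theta_n^{(k)}(X)\ne\theta\mid\text{training sample}\big),\qquad L_n^{(k)}=\frac1n\sum_{i=1}^nI\big(\theta_{n,i}^{(k)}(X_i)\ne\theta_i\big),$$
where $\theta^{(k)}_{n,i}$ is computed without the $i$th observation. Let $R^{(k)}$ be the error probability of a vote among $k$ labels which, given $X$, are independent copies of $\theta$. Then $R^{(k)}\ge R^*$, and $R^{(k)}\to R^*$ as $k\to\infty$ by the law of large numbers.

The rule goes back to Fix and Hodges (1951). For independent samples, Cover and Hart (1967) studied fixed $k$. Stone (1977) and Devroye et al. (1994) proved weak and strong universal consistency for deterministic $k\to\infty$ with $k/n\to0$. Bounds for $L_n^{(k)}$ appear in Devroye, Györfi and Lugosi (1996, Chapter 24) and Celisse and Mary-Huard (2018). Cross-validation of $k$ in regression was treated by Li (1984) and Azadkia (2019).

For dependent samples, Holst and Irle (2001) found limiting nearest neighbour risks in a class containing hidden Markov models, and Gao, Hou and Lin (2026) studied neighbour distances under polynomial and geometric mixing. Hart and Vieu (1990) showed that leaving out one observation remains valid for density estimation under a strong mixing condition. Nakul, Muthukumar and Pananjady (2026) estimate test errors by leaving out a whole window. Ergodicity alone is not enough for any classification rule (Nobel (1999)).

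Given $1\le C_n<n$, the adaptive order is any measurable choice
$$k^*\in\arg\min\{L_n^{(k)}:1\le k\le C_n\}.\tag{1}$$
Chen and Wang (1994) proved that $P(\theta_n^{(k^*)}(X)\ne\theta)\to R^*$ and that $L_n^{(k^*)}\to R^*$ a.s. They assumed independence, a positive continuous density with a tail condition, Lipschitz functions $P_j$, a nondegeneracy condition, and $C_n=(\log n)^{\sigma_0}$ with $0<\sigma_0<1$. They asked whether $\sigma_0\ge1$ is possible, and suspected that it is not. We know of no earlier consistency theorem for (1) with dependent data.

**THEOREM 1.** *Suppose that*

(i) *the norm is Euclidean, or $X$ has a density;*

(ii) $P(X_0=X_j)=0$ *for all $j\ge1$;*

(iii) $\sum_j\alpha(j)/j<\infty$, *or* $\beta(j)\to0$;

(iv) $C_n\to\infty$ *and* $C_n/n\to0$.

*Then*
$$R_n^{(k^*)}\to R^*\quad\text{a.s.},\qquad\text{and hence}\qquad P\big(\theta_n^{(k^*)}(X)\ne\theta\big)\to R^*.\tag{2}$$
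*Moreover*
$$L_n^{(k^*)}\to R^*\quad\text{a.s.}\tag{3}$$
*if the class maximizing $P_j(X)$ is a.s. unique, or if the sample is independent and $C_n=O(n^{1/3})$.*

For distances given by a norm, this contains the theorem of Chen and Wang and allows every $\sigma_0>0$. The next result shows that neither the series condition nor the range can be relaxed.

**THEOREM 2.** (a) *Let $a_j>0$ be nonincreasing with $\sum a_j/j=\infty$. There is a stationary sequence satisfying* (ii) *and $\alpha(j)\le a_j$ for all $j\ge1$, with $X$ standard normal, $M=2$ and $P_1\equiv2/3$, such that for every choice of $C_n$*
$$\limsup_{n\to\infty}P\big(\theta_n^{(k^*)}(X)\ne\theta\big)>R^*,\tag{4}$$
*and* (3) *fails even in probability.*

(b) *Let $\limsup C_n/n>0$. There is a stationary sequence in Euclidean $R^3$, with $M=3$, satisfying* (ii) *and with $\beta(j)\to0$ exponentially, for which* (4) *holds.*

## 2. Proof of the Theorems

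We use eight lemmas. The first two compare local statistics with those of an independent sample. Lemmas 3–5 treat fixed $k$, and Lemmas 6 and 7 treat all large $k$ at once. These seven lemmas assume (i)–(iii). Lemma 8 supplies the building block for Theorem 2(a).

Put $W_t=(X_t,U_t)$, with law $\nu$ on $S=R^d\times[0,1]$, and $Z_t=(W_t,\theta_t,\pi_t)$. The auxiliary variables do not change $\alpha$ or $\beta$. The sequence is mixing, hence ergodic, so (ii) implies that $\mu$ has no atoms. A prime on a statistic means that it is computed from an independent sample with the same marginal law. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and the norm.

A *geometric sequence* consists of the sample sizes $\lceil(1+\tau)^r\rceil$, $r\ge1$, for some $\tau>0$. A finite family of disjoint Borel sets $V_a\subset S$, depending on $n$, is *shrinking* if, for each $s>0$, those $V_a$ whose projections on $R^d$ have diameter exceeding $s$ have total mass tending to zero.

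**LEMMA 1.** *Assume $\sum\alpha(j)/j<\infty$. Let $\{V_a\}$ be shrinking, let $|w_a|\le1$, and let $g_a(Z_t)\in[0,1]$ vanish unless $W_t\in V_a$. All of these may depend on $n$. For an interval of integers $I$, let $G_I$ be the vector with coordinates $1-\prod_{t\in I}(1-g_a(Z_t))$. Then, along any geometric sequence,*
$$n^{-1}\langle w,\,G_{[1,n]}-EG'_{[1,n]}\rangle\to0\quad\text{a.s.}$$

PROOF. We double the length of the interval, as Ibragimov (1975) did for variances of sums. We use the inequality of Dehling and Philipp (1982): if bounded Hilbert space valued variables $\xi,\eta$ generate $\sigma$-fields with mixing coefficient $\alpha$, then
$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le10\,\alpha\,\|\xi\|_\infty\|\eta\|_\infty.\tag{5}$$

Let $I$ and $J$ be consecutive intervals of lengths at most $L=2^\ell$. With coordinatewise products,
$$\langle w,G_{I\cup J}\rangle=H(G_I,G_J),\qquad H(u,v)=\langle w,u+v-uv\rangle.$$
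The arguments have coordinates in $[0,1]$ summing to at most $L$, and $H$ is 1-Lipschitz in each argument for the $\ell_1$ norm. Also $H(u,v)$ is the inner product of
$$(L^{-1/2}\langle w,u\rangle,\ L^{1/2},\ -wu)\quad\text{and}\quad(L^{1/2},\ L^{-1/2}\langle w,v\rangle,\ v).$$
These vectors have squared lengths at most $3L$, and $H^2$ is the inner product of their tensor squares.

Let $\tilde G_J$ be a copy of $G_J$ independent of $G_I$. Delete the first $\lceil\sqrt L\rceil$ indices of $J$, apply (5), and restore them. For $i=1,2$ this gives
$$|EH(G_I,G_J)^i-EH(G_I,\tilde G_J)^i|\le CL^i\delta_\ell,\qquad\delta_\ell=\alpha(\lceil2^{\ell/2}\rceil)+2^{-\ell/2}.\tag{6}$$
Since $\alpha$ is nonincreasing, $\sum\delta_\ell<\infty$.

Let $v_\ell$ and $e_\ell$ be the suprema of $\operatorname{Var}\langle w,G_I\rangle$ and $|\langle w,EG_I-EG'_I\rangle|$ over $|I|\le2^\ell$ and all $w$ with $|w_a|\le1$. When one argument is fixed, $H$ is affine in the other, with coefficients in $[-1,1]$. The Efron–Stein inequality therefore gives $\operatorname{Var}H(G_I,\tilde G_J)\le2v_\ell$. Also $EH(G_I,\tilde G_J)=H(EG_I,EG_J)$, and likewise for the independent sample. By (6),
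$$v_{\ell+1}\le2v_\ell+C4^\ell\delta_\ell,\qquad e_{\ell+1}\le2e_\ell+C2^\ell\delta_\ell.\tag{7}$$

The first inequality gives $4^{-\ell}v_\ell\le b_\ell$, where $b_0=1$ and $b_{\ell+1}=b_\ell/2+C\delta_\ell$. The $b_\ell$ are summable and do not depend on $n$. Each value of $\ell=\lceil\log_2n\rceil$ occurs boundedly often in a geometric sequence. Chebyshev's inequality and the Borel–Cantelli lemma now give $n^{-1}\langle w,G_{[1,n]}-EG_{[1,n]}\rangle\to0$ a.s.

The second inequality gives $2^{-\ell}e_\ell\le2^{-m}e_m+C\sum_{i\ge m}\delta_i$ for $\ell\ge m$. It remains to show that $e_m\to0$ as $n\to\infty$, for fixed $m$. We have $G_I=\sum_{t\in I}g(Z_t)$ unless two observations indexed by $I$ lie in the same $V_a$. The mean of this sum depends only on the marginal law. By (ii) and the shrinking property, the exceptional event has probability tending to zero for both samples. ∎

**LEMMA 2.** *Fix an integer $\kappa$, and let $\{V_a\}$ be a shrinking family of at most $\kappa n$ sets. Sort the possible observations with $W_t\in V_a$ into $\kappa$ Borel categories, some possibly empty. Let $N_a$ be the vector of their counts in the sample. For any functions $F_a$ with values in $[0,\kappa]$, along any geometric sequence,*
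$$n^{-1}\sum_a\big(F_a(N_a)-EF_a(N_a')\big)\to0\quad\text{a.s.}$$

PROOF. Suppose first that $\sum\alpha(j)/j<\infty$. At most $n/b$ sets contain more than $b$ observations. It therefore suffices to treat $F_a(N)=w_aI(N=v)$ for a fixed vector $v$ and $|w_a|\le1$. By the Weierstrass theorem, this indicator is a uniform limit of polynomials in the variables $2^{-N(l)}$, $l\le\kappa$. The monomial $\prod_l2^{-i_lN_a(l)}$ equals one minus the $a$th coordinate of $G_{[1,n]}$ when $g_a=1-2^{-i_l}$ on category $l$. Lemma 1 gives the result.

Now suppose that $\beta(j)\to0$. Berbee's (1979) lemma states that, for random elements $A,B$ of Polish spaces, some function $B^*$ of $A$, $B$ and an independent uniform variable has the law of $B$, is independent of $A$, and satisfies $P(B^*\ne B)=\beta(\sigma(A),\sigma(B))$.

Divide time into blocks of length $m^2$ separated by gaps of length $m$. Apply the same such function to each block, with $A$ the sequence of all earlier blocks and with a new uniform variable each time. The resulting blocks are independent. Fill the gaps with independent observations. By the ergodic theorem, the limiting proportion of changed observations is a.s. at most $\beta(m)+1/m$.

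The new sequence has the same marginal law, distinct points and a finite range of dependence. Its law is periodic in time, which suffices for the proof of Lemma 1. Thus the conclusion holds for it. Each changed observation alters $\sum_aF_a$ by at most $2\kappa$. Let $m\to\infty$. ∎

We next describe neighbourhoods. A *ball* with centre $x$ and radius $r>0$ is a set
$$\{(y,v)\in S:\ \|y-x\|<r,\ \text{ or }\ \|y-x\|=r\text{ and }v\le u\},$$
where $u\in[0,1]$. Its *hull* is $D(x,r)=\{y:\|y-x\|\le r\}$. A ball *crosses* a set if the set meets both the ball and its complement. For $0<p<1$ let $r_p(x)=\inf\{r:\mu(D(x,r))\ge p\}$, and let $B(x,p)$ be the smallest ball with centre $x$, radius $r_p(x)$ and mass $p$.

**LEMMA 3.** *Let the norm be Euclidean and $\varepsilon>0$. Every Borel set $A\subset S$ can be divided into at most $C(d,\varepsilon)$ Borel cells such that those crossed by any one ball have total mass at most $\varepsilon\nu(A)$.*

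PROOF. Assume $\nu(A)>0$. Map $(y,v)$ to $(y,\|y\|^2,v)\in R^{d+2}$. Membership in a ball is then determined by the signs of two affine functions.

Matoušek's (1992) partition theorem states the following. If $q\ge2$ and $N\ge2q$ is a multiple of $q$, any $N$ points of $R^{d+2}$ can be divided into at most $q$ classes of at most $2N/q$ points, contained in relatively open simplices $\Delta_i$, so that every hyperplane meets without containing at most $Cq^{1-1/(d+2)}$ of the simplices.

Boolean combinations of $q$ simplices form a Vapnik–Chervonenkis class. We can therefore choose the $N$ points so that, on this class, their empirical measure is within $2^{-q}/q$ of the image of $\nu(\cdot\mid A)$.

Take each atom of the algebra generated by the $\Delta_i$ that contains some of the points. Divide its preimage in $A$ among the classes, in proportion to their numbers of points in that atom. This is possible because $\nu$ is nonatomic. The $i$th resulting cell maps into $\Delta_i$ and has relative mass at most $3/q$. What is left forms one more cell, of relative mass at most $1/q$. A ball thus crosses cells of relative mass at most $Cq^{-1/(d+2)}$. Take $q$ large. ∎

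**LEMMA 4.** *Given $T,\varepsilon>0$, there is a $\kappa$ with the following property. For all large $n$ there are a set $A_n$ with $\mu(A_n)\ge1-\varepsilon$ and a shrinking family of at most $\kappa n$ regions, each of mass at most $\kappa/n$ and divided into at most $\kappa$ cells, such that for $x\in A_n$:*

(a) $B(x,T/n)$ *lies in one region;*

(b) *for each $p\le T/n$, the cells crossed by $B(x,p)$ have total mass at most $\varepsilon/n$.*

PROOF. *Euclidean norm.* We adapt the sphere separators of Miller et al. (1997), using a random radius as in Har-Peled (2011). Put $p=T/n$ and $D_x=D(x,r_p(x))$. For $o\in R^d$, $s>0$ and $0<\eta\le1$,
$$\mu\{x:\ r_p(x)\ge\eta s,\ D_x\cap D(o,s)\ne\emptyset\}\le C\eta^{-d}p.\tag{8}$$
To see this, recall that the interior of $D_x$ has mass at most $p$. Cover $D(o,3s)$ by $C\eta^{-d}$ sets of diameter less than $\eta s$. Each that meets the set in (8) has mass at most $p$. Following Stone (1977), cover the rest by $C$ cones at $o$, in each of which unit vectors differ by at most $1/2$. If $x,y$ belong to the set and to one cone, with $3s<\|x-o\|\le\|y-o\|$, then
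$$\|x-y\|\le\|y-o\|-\tfrac12\|x-o\|<\|y-o\|-s\le r_p(y).$$
So each cone contributes at most $p$, which proves (8).

Since $r_p(x)\to0$ for $\mu$-almost every $x$, we can take $s_n\to0$ so slowly that $\mu\{r_p>s_n^2\}\to0$ and $s_n^{-2d}=o(n)$. Start with the $o(n)$ cubes of a grid of mesh $s_n$ that meet $D(0,1/s_n)$. Averaging over shifts of the grid gives a shift for which $D_x$ lies in one of these cubes, except for $x$ in a set of mass $o(1)$.

Fix $b\ge1$, and split repeatedly every set $V$ of mass $w>bp$ as follows. Let $\varphi(s)=\sup_o\mu(V\cap D(o,s))$. Let $C_0$ hulls of radius $1/2$ cover one of radius $2$, and put $c_0=1/(2C_0)$. As $\mu$ has no atoms, some $s$ satisfies $\varphi(s/2)\le c_0w<\varphi(s)$. Hence for some $o$,
$$\mu(V\cap D(o,s))>c_0w,\qquad\mu(V\cap D(o,2s))\le w/2.$$
Split $V$ by $D(o,t)$ with $t\in[s,2s]$. Both parts have mass between $c_0w$ and $(1-c_0)w$.

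If $t$ is uniform and $r_p(x)<2\eta s$, then $D_x$ meets both parts with probability at most $4\eta$. Use (8) for the other $x$, and take $\eta=(p/w)^{1/(d+1)}$. For some $t$, the points $x\in V$ for which $D_x$ meets both parts have mass at most
$$4\eta w+C\eta^{-d}p\le Cw(p/w)^{1/(d+1)}.$$
The masses of the split sets containing a given point decrease geometrically and exceed $bp$. The total mass lost in all splits is therefore at most $Cb^{-1/(d+1)}$, which is less than $\varepsilon/2$ for large $b$.

There are at most $o(n)+1/(c_0bp)$ final sets, each of mass at most $bp$. Their products with $[0,1]$ are the regions. Apply Lemma 3 to each, with $\varepsilon/(bT)$ in place of $\varepsilon$.

*Density $f$, any norm.* Put $h=n^{-1/d}$. Choose $b$ so that the Lebesgue points of $f$ with $\|x\|\le b$ and $1/b\le f(x)\le b$ have mass exceeding $1-\varepsilon/2$. At such a point,
$$n\mu(x+hA)\to f(x)\operatorname{vol}(A)\tag{9}$$
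uniformly over Borel subsets $A$ of any bounded set. Thus eventually $r_{T/n}(x)\le b_1h$, where $b_1$ depends on $b$ and $T$.

For a large constant $\lambda$, some shifted grid of mesh $\lambda h$ cuts $D(x,b_1h)$ only for $x$ in a set of mass less than $\varepsilon/4$. As regions take the products with $[0,1]$ of those grid cubes that meet $D(0,b)$ and have mass at most $2b\lambda^d/n$. Divide them into subcubes of side $\eta h$, where $\lambda/\eta$ is an integer.

For each $x$ as above, (9) shows that its cube eventually qualifies. The cells crossed by $B(x,p)$ lie over a shell of volume at most $C(b_1)\eta h^d$. By (9) their mass is at most $(C(b_1)b\eta+o(1))/n$, uniformly in $p\le T/n$. Take $\eta$ small. The points for which $n$ is not yet large enough have mass tending to zero. ∎

For $x$ in the support of $\mu$ define
$$\omega(x,s)=\sup_{0<r\le s}\frac1{\mu(D(x,r))}\int_{D(x,r)}\sum_j|P_j(y)-P_j(x)|\,\mu(dy).$$
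Besicovitch's differentiation theorem gives $\omega(x,s)\to0$ as $s\to0$, for $\mu$-almost every $x$. An integral over a ball in $S$ is a convex combination of the integrals over its hull and over the interior of its hull. So $\omega(x,s)$ also bounds the corresponding average over any ball of positive mass with centre $x$ and radius at most $s$.

**LEMMA 5.** *For each fixed $k$, both $L_n^{(k)}$ and $R_n^{(k)}$ converge a.s. to $R^{(k)}$.*

PROOF. For an independent sample, the unconditional error probability tends to $R^{(k)}$. Indeed, given the $(k+1)$st neighbour of $x$, the first $k$ are, apart from order, independent draws from a ball whose radius $r$ tends to zero in probability. Their labels can be coupled with $k$ independent draws from $(P_j(x))_j$, with failure probability at most $k\omega(x,r)$.

Fix $\varepsilon>0$ and an integer $T$. For $n$ in a geometric sequence, apply Lemma 4 with accuracy $T^{-4}$, and put
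$$B_l(x)=B\big(x,\,l/(T^2n)\big),\qquad1\le l\le T^3,\qquad B_0(x)=\emptyset.$$
The *type* of $x\in A_n$ records its region and, for each $l$, which cells lie inside $B_l(x)$ and which are crossed. Each region has boundedly many types. The types are Boolean combinations of analytic sets, so they are Borel after a null set is removed from $A_n$. Sort the observations of a region $V_a$ by cell, by $(\theta_t,\pi_t)$, and by the type of $X_t$, with an extra type for $X_t\notin A_n$.

Call $x\in A_n$ *resolved* if, for some $l$, the cells inside $B_l(x)$ contain exactly $k$ observations and the cells crossed by it contain none. These $k$ observations are then the neighbours of $x$. Its type and the counts $N_a$ determine whether $x$ is resolved and, if so, the votes it receives.

If $x$ is not resolved, then $B_{T^3}(x)$ contains fewer than $k$ observations, or some $B_l(x)\setminus B_{l-1}(x)$ contains at least two, or a crossed cell contains an observation. For $n-1$ or $n$ independent observations this has probability at most
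$$P\{\operatorname{Bin}(n-1,T/n)<k\}+2/T.\tag{10}$$

Let $F_a$ count the observations in $V_a$ that are resolved and misclassified by the remaining sample. Set $F_a=0$ if $V_a$ contains more than $b$ observations. Then $F_a$ is a function of $N_a$, $F_a\le b$, and $\sum_aF_a\le nL_n^{(k)}$.

Under independence, a given observation lies in a region with more than $b$ observations with probability at most $(1+\kappa)/b$. Choose $T$ and then $b$ large. By (10), $n^{-1}\sum_aEF_a(N_a')\ge R^{(k)}-\varepsilon$ for large $n$. Lemma 2 transfers this bound a.s. to the lower limit of $n^{-1}\sum_aF_a(N_a)$.

Between consecutive terms of the geometric sequence, keep the regions and the functions $F_a$ fixed. The sum remains a lower bound for the number of errors, and each new observation changes it by at most $b$. Hence, over all $n$,
$$\liminf L_n^{(k)}\ge(R^{(k)}-\varepsilon-b\tau)/(1+\tau)\quad\text{a.s.}$$
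Let $\tau\to0$ and then $\varepsilon\to0$. Counting correct decisions instead of errors gives the matching upper limit.

For $R_n^{(k)}$, take $F_a$ to be $n$ times the conditional probability that $X$ belongs to $A_n$, has region $V_a$, is resolved and is misclassified. This is a function of $N_a$ bounded by $\kappa$, and the same argument applies. ∎

Write $\mu_n,\nu_n$ for the empirical versions of $\mu,\nu$. Let $\Lambda(B,j)=P(W_1\in B,\theta_1=j)$, with empirical version $\Lambda_n$, and put
$$\Delta_n(B)=\sum_j|\Lambda_n(B,j)-\Lambda(B,j)|.$$
A family of balls is *separated* if the radii are at most 1 and the hulls have disjoint interiors. Comparing volumes shows that at most $C$ of these hulls with diameter at least $s$ meet a given cube of side $s$. In particular, each point lies in at most $C$ of them.

**LEMMA 6.** *For each $\varepsilon>0$ there is a $\gamma>0$ such that a.s., for all large $n$, every separated family of at most $\gamma n$ balls satisfies $\sum_B\Delta_n(B)\le\varepsilon$.*

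PROOF. Assume $\varepsilon<1/2$. For all large $m$ we first divide $S$ into a remainder of mass at most $\varepsilon$ and a shrinking family of at most $\kappa m$ cells, each of mass at most $\kappa/m$. The constant $\kappa$ will not depend on $m$, and the cells crossed by any separated family of at most $m$ balls will have total mass at most $\varepsilon$. Fix a cube $Q_0$ with $\mu(Q_0)>1-\varepsilon/2$.

*Euclidean norm.* Start at a generation of dyadic subcubes of $Q_0$ all having mass less than $1/m$, and move upwards. Select a cube $Q$ when its part $A(Q)$ outside the cubes already selected has mass at least $1/m$. At most $m$ cubes are selected, $\mu(A(Q))\le2^d/m$, and the uncovered part of $Q_0$ has mass less than $1/m$.

For a separated family of at most $m$ balls, count the pairs $(B,Q)$ in which the hull of $B$ meets $A(Q)$. Each $Q$ occurs with at most $C$ hulls whose diameter is at least its side. For the other pairs fix $B$, and take the least dyadic side exceeding the diameter of its hull. The hull meets at most $2^d$ dyadic cubes of that side, and $Q$ must be the smallest selected cube containing one of them. There are thus at most $Cm$ pairs. Applying Lemma 3, with accuracy $c\varepsilon$, to each $A(Q)\times[0,1]$ gives the cells.

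*Density, any norm.* Divide $Q_0$ into between $bm$ and $2^dbm$ equal cubes, of side $s$. The radii of the hulls meeting $Q_0$ satisfy $\sum r_i^d\le C$, where $C$ may now depend on $Q_0$. By Hölder's inequality, the crossed cubes have volume at most
$$C\sum_i(sr_i^{d-1}+s^d)\le C(sm^{1/d}+ms^d)\le Cb^{-1/d}.$$
By absolute continuity their mass is at most $\varepsilon$ for large $b$. Cut the cubes of mass exceeding $1/m$ into pieces of mass at most $1/m$. This adds at most $m$ cells.

In either case, take a geometric sequence with $\tau=\varepsilon$, and use these cells with $m=\lceil2\gamma n\rceil$. Let $\Sigma_n$ be the sum of $\Delta_n$ over the cells and the remainder. Since $\Lambda$ and $\Lambda_n$ both have total mass 1,
$$\Sigma_n\le2\varepsilon+2\sum_{\text{cells }V}\sum_j\big(\Lambda(V,j)-\Lambda_n(V,j)\big)_+.$$
Under independence the double sum has mean at most $(M\kappa m/n)^{1/2}$, which is eventually less than $\varepsilon$ if $\gamma$ is small. Lemma 2 applies because $n\nu(V)$ is bounded. Thus $\limsup\Sigma_n\le4\varepsilon$ along the sequence. Keeping the cells fixed between its terms gives $\limsup\Sigma_n\le6\varepsilon$ over all $n$.

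Given a separated family of at most $\gamma n$ balls, let $O$ be the union of the remainder and the crossed cells. Then $\nu(O)\le2\varepsilon$ and $\nu_n(O)\le2\varepsilon+\Sigma_n$. Outside $O$ each ball is a union of cells. Bounded overlap gives, for large $n$,
$$\sum_B\Delta_n(B)\le C\big(\Sigma_n+\nu(O)+\nu_n(O)\big)\le C\varepsilon,$$
with $C$ depending only on $d$ and the norm. Rescale $\varepsilon$. ∎

**LEMMA 7.** *For each $\varepsilon>0$ there are $K$ and $\delta>0$ such that a.s., for all large $n$ and all $K\le k\le\delta n$, we have $R_n^{(k)}\le R^*+\varepsilon$. If the Bayes class is a.s. unique, we also have $|L_n^{(k)}-R^*|\le\varepsilon$.*

PROOF. Fix $0<\eta<1/3$. Choose $s\le1$ and a compact subset $A$ of the support with $\mu(A)>1-\eta$ and $\omega(x,s)\le\eta$ on $A$. Cover $A$ by finitely many hulls of radius $s/2$ centred in $A$. By the ergodic theorem, there is a $\delta>0$ such that eventually every $D(x,s)$, $x\in A$, contains more than $\delta n+1$ sample points.

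Let $K\ge2/\eta$. For $x\in A$ and $K\le k\le\delta n+1$, the $k$ neighbours of $x$ are the observations in a ball $B$ of radius at most $s$, namely the ball ending at the $k$th neighbour. Call $x$ *bad* if, for some such $k$,
$$\Delta_n(B)>\eta(\nu+\nu_n)(B).\tag{11}$$

Besicovitch's covering theorem (de Guzmán (1975, Chapter I)) states that if each point of a bounded set is the centre of a given open norm ball, and the radii are bounded, then $C$ disjoint subfamilies of these norm balls cover the set. So the bad set is covered by the interiors of the hulls of $C$ separated families of balls satisfying (11). Each family has at most $Cn/K$ members, since each ball contains at least $K$ observations. By Lemma 6, if $K$ is large, then eventually
$$(\mu+\mu_n)(\text{bad set})\le\eta^{-1}\sum_B\Delta_n(B)\le\eta.$$

At the other points of $A$ we have $0<\nu(B)\le2\nu_n(B)$, and hence
$$\sum_j\left|\frac{\Lambda_n(B,j)}{\nu_n(B)}-P_j(x)\right|\le\frac{2\Delta_n(B)}{\nu_n(B)}+\omega(x,s)\le7\eta.$$
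The elected class has probability within $7\eta$ of the largest. Thus $R_n^{(k)}\le R^*+9\eta$.

At a sample point, apply the same bound to $k+1$ neighbours and remove the point itself. This changes the vote frequencies by at most $2/K\le\eta$ in $\ell_1$. The deleted decision therefore equals $\theta^*(X_i)$ unless $X_i\notin A$, or $X_i$ is bad, or the two largest $P_j(X_i)$ differ by at most $8\eta$. If the Bayes class is a.s. unique, the upper limiting proportion of these indices tends to zero with $\eta$. Finally, $n^{-1}\sum_iI(\theta^*(X_i)\ne\theta_i)\to R^*$ a.s. ∎

For the last lemma, let $\rho(j)$ be the maximal correlation between square integrable functions of the terms with $t\le0$ and of those with $t\ge j$. Then $\alpha(j)\le\rho(j)$. By the Csáki–Fischer theorem (Bradley (2005, Theorem 5.1)), the coefficient $\rho(j)$ of a countable collection of independent sequences is the supremum of their coefficients.

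**LEMMA 8.** *Let $1\ge a_1\ge a_2\ge\cdots$ with $\sum a_j/j=\infty$, and let $q,m$ be positive integers. There are a random partition of the integers and vectors $\xi_t$, jointly stationary and with a finite range of dependence, such that:*

(a) *distinct members of a part are at least $m$ apart;*

(b) *$\xi_t$ is constant on each part, and given the partition its values on different parts are independent and uniform on $[0,1]^q$;*

(c) *the sequence $(\xi_t)$ has $\rho(j)\le a_j$ for all $j\ge1$.*

*Moreover, let $(\sigma_t)$ be independent of these, each $\sigma_t$ uniform on $q$ values, and let its terms at times mutually at least $m$ apart be independent. If $Y$ is the number of $t$ in the part containing $0$ with $\sigma_t=\sigma_0$, then*
$$P(Y=1)<1/10,\qquad E(Y\mid\sigma_0)\le10^5.\tag{12}$$

PROOF. Put $s=10^4q$. Let $G_1,G_2$ be independent with $P(G_i=g)=s^{-1}(1-1/s)^g$, $g\ge0$. Choose $N$ with $P(1+G_1+G_2\le N)\ge3/4$. Since $\sum_ia_{2Ni}/i=\infty$, there are numbers $h_i$, zero for $i<m$ and for all large $i$, with
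$$0\le h_i\le\frac{a_{2Ni}}{2\pi i},\qquad\prod_i(1-h_i)=\frac1s.$$

A *path* starts at an integer and proceeds by independent steps. A step has length $i$ with probability $h_i\prod_{l<i}(1-h_l)$, and with the remaining probability $1/s$ the path ends. Giving each starting point weight $4/s$ defines a measure on paths. The weight of a path is $4/s^2$ times the product of its step probabilities, so the measure is invariant under translation and reflection. The paths through a given site have mass 4, and their numbers of points on its two sides are distributed as $(G_1,G_2)$.

Let $\Gamma$ be the restriction of this measure to paths with at most $N$ points, each path carrying an independent uniform mark in $[0,1]^q$. The paths through a site have $\Gamma$-mass between 3 and 4. Take a Poisson process with intensity $\Gamma$. Each site $t$ chooses at random one of the paths through it, and $\xi_t$ is the mark of that path. Sites choosing the same path form a part. A site on no path forms its own part and receives a new mark. This gives (a) and (b). The range of dependence is finite because paths have bounded diameter.

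To prove (c), let $f\in L^2(\Gamma)$ depend only on the mark and the points in $(-\infty,0]$, and vanish when there are no such points. Let $g$ have the same properties for $[j,\infty)$. We claim that
$$\int|fg|\,d\Gamma\le a_j\|f\|_2\|g\|_2.\tag{13}$$
Call a step *long* if its length is at least $j/(2N)$. When $fg\ne0$, at least half of the cuts $\frac12,\frac32,\dots,j-\frac12$ lie in long steps.

Fix a cut, and let $u,v\in\{\frac12,\frac32,\dots\}$ be its distances to the nearest path points on the left and right. Given the mark and the points on the left, the probability that the next point exists and is at distance $v$ is at most $h_{u+v}$. The restriction to $N$ points does not spoil this bound: it multiplies the weights of all next steps by a common factor at most 1, and leaves the weight of ending unchanged.

For a long step, $h_{u+v}\le a_j/(2\pi(u+v))$. As in Schur's proof of Hilbert's inequality, convexity gives
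$$\sum_v\frac{(u/v)^{1/2}}{u+v}\le\int_0^\infty\frac{(u/v)^{1/2}}{u+v}\,dv=\pi.$$
So the integral of $f^2(u/v)^{1/2}$ over paths with a long step at the cut is at most $a_j\|f\|_2^2/2$. By reflection, the corresponding bound holds for $g^2(v/u)^{1/2}$. The Cauchy–Schwarz inequality and averaging over the cuts prove (13).

For square integrable functions $F,H$ of the Poisson process,
$$\operatorname{Cov}(F,H)=\sum_{l\ge1}\frac1{l!}\langle T_lF,T_lH\rangle_{L^2(\Gamma^l)},$$
where $T_lF$ is the expected $l$th order difference of $F$ under addition of paths (Last and Penrose (2011)). Suppose that $F$ depends only on the nonempty marked traces in $(-\infty,0]$, and $H$ only on those in $[j,\infty)$. Then $T_lF$ and $T_lH$ belong to the $l$th tensor powers of the two subspaces in (13). Their inner product is therefore at most $a_j^l\|T_lF\|_2\|T_lH\|_2$ in absolute value. Summation bounds the correlation by $a_j$. The independent randomizations at the sites do not increase it, and (c) follows.

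For (12), we may increase $m$ while keeping $s$ and $N$ fixed. Two given sites lie on a common path with probability at most $4s\max h_i\le4s/m$. Hence, as $m\to\infty$, the events that given sites lie on no path become independent, uniformly over sets of at most $N$ sites. Each has probability at least $e^{-4}$.

If $Y=1$, then either no path passes through $0$, or some path through $0$ has no later point $t$ that is free of other paths and has $\sigma_t=\sigma_0$. Mecke's formula gives
$$P(Y=1)\le e^{-3}+4E(1-e^{-4}/q)^{G_1}+o(1)\le e^{-3}+4e^4q/s+o(1)<1/10$$
for large $m$. Counting all points on all paths through $0$ gives $E(Y\mid\sigma_0)\le1+8s/q\le10^5$. ∎

**PROOF OF THEOREM 1.** Every fixed $k$ is eventually a candidate in (1). By Lemma 5, $\limsup L_n^{(k^*)}\le R^{(k)}$ for every $k$, and so
$$\limsup L_n^{(k^*)}\le R^*\quad\text{a.s.}\tag{14}$$
Fix $\varepsilon$, and take $K,\delta$ from Lemma 7. Eventually $k^*\le\delta n$. When $k^*\ge K$, that lemma gives $R_n^{(k^*)}\le R^*+\varepsilon$. When $k^*<K$, Lemma 5 and (14) give
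$$R^*\le R_n^{(k^*)}=L_n^{(k^*)}+o(1)\le R^*+o(1).$$
This proves (2). If the Bayes class is a.s. unique, the same two cases prove (3).

Finally let the sample be independent. We use the bounded differences argument of Devroye, Györfi and Lugosi (1996, Theorem 24.4). The cones used for (8) show that, among distinct points, each is one of the $k$ neighbours of at most $Ck$ others. Replacing one observation therefore changes $L_n^{(k)}$ a.s. by at most $Ck/n$. Since $EL_n^{(k)}\ge R^*$, Azuma's inequality gives
$$P(L_n^{(k)}<R^*-\varepsilon)\le\exp(-cn\varepsilon^2/k^2).$$
These bounds are summable over $n$ and $k\le C_n=O(n^{1/3})$. Together with (14), this proves (3). ∎

**PROOF OF THEOREM 2(a).** We may assume $a_1\le1$. We construct $X_t$ digit by digit. Let $d_{0,t}$ be independent and uniform on $\{1,2,3\}$. Put $\theta_t=2$ if $d_{0,t}=3$, and $\theta_t=1$ otherwise.

At stage $r\ge1$, the string $\sigma_t=(d_{0,t},\dots,d_{r-1,t})$ is uniform on $q=3b_1\cdots b_{r-1}$ values and has a finite range of dependence. Apply Lemma 8, independently of the earlier stages, with $m\ge r$ exceeding that range. Let $y_t$ be the coordinate of $\xi_t$ indexed by $\sigma_t$, and put $d_{r,t}=\lfloor b_ry_t\rfloor$. The integer $b_r\ge2$ is chosen below. With $\Phi$ the standard normal distribution function, set
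$$\zeta_t=\sum_{r\ge1}\frac{d_{r,t}}{b_1\cdots b_r},\qquad X_t=\Phi^{-1}(\zeta_t).$$

For each $t$ the digits are independent and uniform. Thus the marginal law is as stated, and $R^*=1/3$. The Csáki–Fischer theorem gives $\alpha(j)\le a_j$. For $r>j$, the $r$th digits at times $0$ and $j$ agree with conditional probability $1/b_r$, so (ii) holds.

To choose $b_r$, consider the auxiliary points
$$\zeta_t^\circ=\sum_{l=1}^{r-1}\frac{d_{l,t}}{b_1\cdots b_l}+\frac{y_t}{b_1\cdots b_{r-1}},\qquad1\le t\le n.$$
They do not depend on $b_r$, and $|\zeta_t-\zeta_t^\circ|\le1/b_r$. A *cluster* is a maximal set of indices $t\le n$ in the same part and with the same string. Its members have the same class and the same location $\zeta^\circ$. Given the strings and the partition, the cluster locations are independent. Each is uniform on the interval of length $3/q$ determined by its string.

Put $A=10^5$, and let $n\to\infty$ through multiples of $q$. By (12) and the ergodic theorem, the following hold with probability tending to one:

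- Fewer than $n/10$ indices are alone in their clusters.
- Each string occurs $(1+o(1))n/q$ times.
- For each string, the squared cluster sizes sum to at most $2An/q$.

We condition on strings and a partition with these properties. By the Cauchy–Schwarz inequality, each string has at least $n/(3Aq)$ clusters. In a subinterval of $[0,1]$ of length $y$, the numbers of points of classes 1 and 2 have means $(2/3+o(1))ny$ and $(1/3+o(1))ny$, and variances at most $2Any$.

*Large orders.* Fix a large integer $K$. All but a proportion $C/K$ of the indices lie in clusters of size at most $0.3K$. Take such an index, condition on its location $x$, and set its cluster aside.

Put $z_l=1.1^lK/n$, $l\ge0$, and consider the intervals of length $z_l$ adjoining $x$ on either side. By Chebyshev's inequality, summed over $l$, the following holds with probability at least $1-C/K$. Each of these intervals contains at most $0.35nz_l$ points of class 2, and each that lies in $[0,1]$ contains at least $0.65nz_l$ points of class 1.

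On this event, the class counts $N_1,N_2$ in any initial run of points on one side of $x$ satisfy $N_2\le0.6N_1+0.35K$. For two such runs together with any members of the cluster at $x$, we get $N_2\le0.6N_1+K$. Hence class 1 has a strict majority whenever $N_1+N_2>5K$.

Fix $K$ as a sufficiently large absolute constant. By Markov's inequality, with probability at least $0.9-o(1)$, this majority property holds for at least nine tenths of the indices.

*Small orders.* Divide $[0,1]$ into $n$ equal intervals. Call one *wrong* if it and its two neighbours contain no point of class 1, while each neighbour contains at least $5K$ clusters of class 2. For each string compatible with an interval, the mean number of its clusters there lies between $1/(9A)$ and 1. By the Poisson approximation to the multinomial law, all but $O(q)$ intervals are wrong with probability at least an absolute constant $c_1>0$, when $n$ is large.

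Moving one cluster changes the number of wrong intervals by at most 6, so this number has variance $O(n)$. With probability tending to one, the wrong intervals have total length at least $c_1/2$.

*Choice of $b_r$.* Fix $n=n_r\ge r$ so that all these events hold with probability exceeding $0.85$, and so that on them the proportion of class 2 exceeds $0.3$. Then take $b_r$ so large that, with probability exceeding $0.95$ whatever the later stages, passing from $\zeta^\circ$ to $\zeta$ has three properties. It preserves the order of the clusters. It keeps each point in its interval of length $1/n$. It leaves each $X_t$ closer to all members of its own cluster than to any other point.

With probability at least $0.8$ we then have
$$L_n^{(1)}<\frac1{10},\qquad\min_{k>5K}L_n^{(k)}>\frac15,\qquad\min_{k\le5K}R_n^{(k)}\ge\frac13+\frac{c_1}6.$$
The last bound holds because every $k\le5K$ elects class 2 whenever $\Phi(x)$ is in a wrong interval. On this event $k^*\le5K$ and $L_n^{(k^*)}<1/10$. Since $R_n^{(k^*)}\ge R^*$ always, both assertions follow. ∎

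**PROOF OF THEOREM 2(b).** Let $O$ be the horizontal circle of radius $1/10$ about the origin of $R^3$. A *long word* consists of ten observations:

- three independent uniform points of $O$, with classes $1,1,2$;
- their six translates by $(0,0,\pm10)$, with the same classes;
- an independent uniform point of $O+(8,0,0)$, with class 2.

A *short word* is one uniform point of $O+(12,0,0)$, with class 2. Concatenate independent words, each long with a small fixed probability, and take the stationary version. It satisfies (ii). It regenerates with bounded aperiodic cycle lengths, so $\beta(j)\to0$ exponentially.

Let $\gamma$ be the limiting number of long words per observation. Arrange that $\gamma<1/100$ and $5\gamma<\limsup C_n/n$. The Bayes class is unique and $R^*=3\gamma$. By Lemmas 5 and 7, there is a $\delta\in(0,\gamma)$ such that a.s., eventually,
$$\min_{k\le\delta n}L_n^{(k)}\ge\tfrac{11}4\gamma.\tag{15}$$
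For these $k$, all neighbours of a sample point lie on its own circle. So all the errors occur on the three circles centred on the vertical axis.

Now relabel as class 3 an arc of $O+(12,0,0)$ with mass $\delta/4$. This affects neither $R^*$ nor the validity of (15).

With probability bounded away from zero, the sample consists of whole words. Let $m=(\gamma+o(1))n$ of them be long, and consider $k=4m+1$.

A point of $O$ has as neighbours the other $3m-1$ points of $O$, the $m$ points of $O+(8,0,0)$, and its own two translates. Those two circles together carry $2m$ points of each of classes 1 and 2, so the point is classified correctly.

A translate has as neighbours the other $3m-1$ points of its circle and $m+2$ points of $O$. At most $2m$ of these have class 2, so it is assigned class 1.

For large $n$, a point on either of the two remaining circles has all its neighbours on those two circles, and is assigned class 2. Therefore
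$$L_n^{(4m+1)}\le2\gamma+\delta/4+o(1)<\tfrac{11}4\gamma.$$

Along a subsequence with $C_n\ge5\gamma n$, it follows from (15) that $k^*>\delta n$ with probability bounded away from zero. Class 3 then has fewer than $k^*/3$ points in the whole sample and is never elected. Hence $R_n^{(k^*)}\ge R^*+\delta/4$, which proves (4). ∎

## 3. Discussion

The two theorems give exact conditions in the following sense. Under (i), (ii) and (iv), a positive nonincreasing bound $\alpha(j)\le a_j$ guarantees consistency if and only if $\sum a_j/j<\infty$. A range $C_n$ guarantees consistency under (i)–(iii) if and only if it satisfies (iv). The necessity of $C_n\to\infty$ follows from Lemma 5 and the strict inequality $R^{(k)}>R^*$ for nondegenerate laws, proved by Chen and Wang (1994, Lemma 6). Theorem 2(b) uses dependence, and makes no assertion about larger ranges for independent samples.

Some condition like (ii) is needed for (3). If each observation repeats its predecessor with probability close to 1, and is otherwise drawn anew, then $L_n^{(1)}$ is close to zero whatever $R^*$ may be. Theorem 2(a) shows that, once the series diverges, near repetitions at long lags can have the same effect.

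One case of (3) remains open. If several classes tie for the largest probability on a set of positive measure, then (2) and (14) still hold. But Lemma 7 no longer identifies the deleted decisions, and we have proved the lower bound in (3) only for independent samples with $C_n=O(n^{1/3})$. We do not know whether it holds under (i)–(iv) alone.
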